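\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\SeeProof}[1]{\noindent\textit{Proved in Appendix~\ref{#1}.}}

\title{From Return Guarantees to Sets of Geometric Means:\\
Worst-Case Optimality for AMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constant-product pool makes the same promise to every liquidity provider who
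joins at market prices: if the price of one token is later multiplied by $z$,
the value of the position is multiplied by at least $\sqrt z$. We determine all
promises of this kind that can be kept, for any number of tokens. A promise is a
lower bound on the return in terms of price ratios, valid for every entry time,
exit time and price path. Prices have unrestricted range and the pool receives no
subsidy, but it may use memory, oracles, dynamic fees and leverage.

The promises that cannot be improved correspond one-to-one to compact convex sets
$K$ of weight vectors with a common support. Each is kept by the oracle-free pool
that accepts a trade when none of the geometric means $\prod_i x_i^{w_i}$,
$w\in K$, decreases. Among memoryless AMMs on positive reserves that allow no free
lunch and whose reachable sets are closed, convex and upward closed, these are the
only pools with an unimprovable promise. Unit invariance of the swap rule is thus
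a consequence of optimality.

For two tokens we also compute the least possible worst-case shortfall against
holding a 50/50 basket. As the price moves become small, it tends to three
quarters of the impermanent loss of the constant product.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An automated market maker (AMM) trades on behalf of liquidity providers (LPs), who
may buy and redeem its shares at any time. Uniswap~\cite{UniswapV2} and
Balancer~\cite{Balancer} base their trades on a weighted geometric mean
$\Phi_w(x)=\prod_i x_i^{w_i}$ of the reserves. Assmann and Degenbaev~\cite{AD}
derive this form for fee-free swaps from three axioms, the decisive one being
that the swap rule does not depend on the units in which tokens are counted. Their
classification leaves out fees and internal state, and it does not say whether a
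pool gains anything by obeying the axioms. Could a design with dynamic fees, a
moving price range or an oracle promise its LPs more?

We answer this question by moving unit invariance from the swap rule to the
promise. A \emph{guarantee} is a function $\psi$ such that the value $V$ of one
share satisfies
\[
V_t/V_s\ \ge\ \psi(p_t/p_s)\qquad\text{for all times } s\le t
\]
on every price path, where $p_t/p_s$ is the vector of price ratios. The usual
impermanent-loss formula is a statement of this type, with
$\psi=\Phi_w$~\cite{Evans}. We call a guarantee \emph{maximal} if no mechanism
offers one that is at least as large everywhere and larger somewhere.

\paragraph{Classification of guarantees.}
Let $K$ be a compact convex set of weight vectors with a common support. The
\emph{weight-set pool} of $K$ accepts a change of reserves from $x$ to $y$ when
$\Phi_w(y)\ge\Phi_w(x)$ for every $w\in K$. Its guarantee is
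\[
\psi_K(z)=\min_{\pi\in K}\ \max_{w\in K}\ \Phi_w(z)\,e^{-\KL{w}{\pi}},
\]
where $D$ is relative entropy. Our first theorem says that every guarantee of an
unsubsidized mechanism lies below some $\psi_K$, and that the $\psi_K$ are
exactly the maximal guarantees. The competing mechanism may remember the whole
price history, borrow, and rebalance at market prices for free. It may also be
assured that prices move in arbitrarily small steps. None of this helps. In
particular, recovering the profits of arbitrageurs~\cite{LVR} makes no new
guarantee possible.

\paragraph{Classification of optimal AMMs.}
The second theorem concerns AMMs whose state is a positive reserve vector. We
assume that traders cannot take tokens for nothing and that the set of states
reachable from each state is closed, convex and upward closed. We assume no
symmetry. Such an AMM has a maximal guarantee if and only if it is a weight-set
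pool, and it is then unit invariant. If it has no bid--ask spread, $K$ is a single
point and we recover the weighted geometric means of~\cite{AD}. If it has a
spread, the theorem prescribes how the fee must be charged. The fee rule of
Uniswap~v2 is not of the prescribed form, and another rule with the same spread
has a strictly better guarantee.

\paragraph{Proof method.}
For each price history we consider the least value that a share can later have at
each price. This function is concave, so its tangent plane defines a portfolio.
The closed convex hull of these portfolios gives the set $K$. For the second
theorem we work in log reserves. One trade that lowers some $\Phi_w$ forces such
trades along a ray of states, then on a two-dimensional cone, and finally on a
cone of full dimension. There they can be chained until the guarantee fails.

\paragraph{Scope.}
Our criterion is the worst case over price paths of unrestricted range, for LPs
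who enter and leave at net asset value. We make no claim about expected returns
under a model of prices or order flow, where dynamic fees and oracles can be
useful. The proofs are conventional and have not been machine-checked.

\paragraph{Related work.}
Axiomatic treatments of AMMs include~\cite{AD,SKM,BF}. They impose conditions on
the trading rule itself. Schlegel, Kwa\'snicki and Mamageishvili~\cite{SKM} also
show that the constant product is best for traders within a class of symmetric,
scale-invariant, separable rules. Our conditions on reachable sets are adapted
from~\cite{Geometry}. Angeris, Evans and Chitra~\cite{Replicating} identify the
payoffs of constant-function market makers with the nonnegative, nondecreasing,
concave, $1$-homogeneous functions. That describes what can be promised from one
initial state, whereas a guarantee must be renewed at every later state.

Particular weight-set pools are known. The two-token pool is the limit of a
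proportional fee under infinitely fine order splitting, and it gives the
arbitrage dynamics of Fukasawa, Maire and Wunsch~\cite{FMW}. The multi-asset fee
rule of Feinstein, Florescu and O'Leary~\cite{FFO} is the case where $K$ is a
shrunken copy of the simplex, and they prove that this set is its no-arbitrage
region. Requiring approval from a whole convex set of linear criteria is Bewley's
unanimity rule~\cite{Bewley}, and arbitrage against the pool performs the
relative-entropy projection used by Herbster and Warmuth~\cite{HW}. Earlier
optimality and impossibility results for fees, such as~\cite{EAC,Voronin}, compare
fee schedules on a fixed curve. What is new here is the comparison with all
mechanisms, and the uniqueness of the optimal AMMs.

Two results outside the AMM literature are close to ours. Adamskiy, Koolen,
Chernov and Vovk~\cite{AKCV} show that Fixed Share is optimal for worst-case regret
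on all time intervals. Their bounds compare with the best single expert and depend
on the interval, while ours are arbitrary functions of the price ratios. Pal and
Wong~\cite{PalWong} obtain a concave function as an infimum over price paths,
including paths with small steps, for portfolios that depend only on the current
market state. We adapt this device to strategies with memory. In the setting of
Pal and Wong, maximal portfolios for a long-run order are studied in~\cite{Wong}.

\paragraph{Contributions.}
Under the assumptions above, we do the following:
\begin{enumerate}[nosep]
\item Determine all feasible guarantees and all maximal ones, for any number of tokens.
\item Prove that weight-set pools are the only memoryless convex AMMs with a maximal guarantee.
\item Characterize the same pools by swap axioms that allow fees.
\item Compute the least worst-case shortfall against a 50/50 basket of two tokens.
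\end{enumerate}

\paragraph{Overview.}
Section~\ref{sec:model} sets up the model and states the two theorems.
Section~\ref{sec:derivation} explains the arguments informally.
Section~\ref{sec:fees} applies the results to fees and to liquidity provision.
All proofs are in Appendix~\ref{app:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}\label{sec:model}

\subsection{Definitions}

There are $n\ge2$ tokens. Let $\cS=(0,\infty)^n$, let $\one=(1,\dots,1)$, and let
$\Delta=\{w\in\RR^n: w\ge0,\ w\cdot\one=1\}$. Products, quotients, roots,
exponentials, logarithms and inequalities of vectors are taken coordinatewise. A
dot denotes the inner product, and $\|\cdot\|$ is the maximum norm. For
$w,\pi\in\Delta$ with the same support, put
\[
\Phi_w(x)=\prod_i x_i^{w_i},\qquad
\KL{w}{\pi}=\sum_{i:\,w_i>0} w_i\log\frac{w_i}{\pi_i}.
\]

We begin with the class of competing designs. It records only what a design holds
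after each sequence of market prices.

\begin{definition}[Mechanism]\label{def:mechanism}
Fix an initial price $p_0\in\cS$ and a step bound $\delta\in(0,\infty]$. A
\emph{history} is a finite sequence $\omega=(p_0,\dots,p_t)$ in $\cS$ with
$\|\log p_{k+1}-\log p_k\|\le\delta$ for all $k<t$. We write $p_\omega$ for its
last price, and $\omega'\sqsupseteq\omega$ if $\omega'$ equals or extends
$\omega$. A \emph{mechanism} assigns to each history the holdings
$x_\omega\in\RR^n$ of one share. The \emph{share value} is
$V_\omega=p_\omega\cdot x_\omega$.
\end{definition}

\begin{definition}[Guarantee]\label{def:guarantee}
A function $\psi:\cS\to[0,\infty)$ is a \emph{guarantee} of a mechanism if
\[
V_{\omega'}\ \ge\ V_\omega\,\psi(p_{\omega'}/p_\omega)
\qquad\text{whenever }\omega'\sqsupseteq\omega .
\]
\end{definition}

No regularity is required of the mechanism or of $\psi$. Next we describe AMMs
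whose only state is the reserve vector. Fees make trades irreversible, so we
replace the symmetric orbits of~\cite{AD} by one-way reachability.

\begin{definition}[AMM]\label{def:amm}
An \emph{AMM} assigns to each $x\in\cS$ a set $R(x)\subseteq\cS$ such that
$x\in R(x)$, and $R(y)\subseteq R(x)$ whenever $y\in R(x)$. We read $R(x)$ as the
set of reserves that traders can reach from $x$ by any sequence of trades.
\end{definition}

At prices $p\in\cS$, the reserves $x$ have the \emph{portfolio}
$\pi(x,p)=px/(p\cdot x)\in\Delta$. There is no arbitrage when
$p\cdot y\ge p\cdot x$ for all $y\in R(x)$. An LP who enters at that moment, and
leaves when the reserves are $y$ and the prices are $pz$, has the return
$\pi(x,p)\cdot(zy/x)$.

\begin{definition}[Guarantee of an AMM]\label{def:psiR}
The \emph{no-arbitrage portfolios} at $x$ and the \emph{guarantee} of $R$ are
\begin{align*}
N(x)&=\{\pi\in\Delta\cap\cS:\ \pi\cdot(y/x)\ge1\text{ for all }y\in R(x)\},\\
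\psi_R(z)&=\inf\{\pi\cdot(zy/x):\ x\in\cS,\ \pi\in N(x),\ y\in R(x)\}.
\end{align*}
\end{definition}

\begin{definition}[Weight sets]\label{def:weightset}
For a nonempty compact convex set $K\subseteq\Delta$, let
\begin{align*}
C_K&=\{h\in\RR^n:\ w\cdot h\ge0\text{ for all }w\in K\},\\
R_K(x)&=\{xe^h: h\in C_K\}=\{y\in\cS:\ \Phi_w(y)\ge\Phi_w(x)\text{ for all }w\in K\},\\
\psi_K(z)&=\inf\{\pi\cdot(ze^h):\ \pi\in K,\ h\in C_K\}.
\end{align*}
We call $K$ a \emph{weight set} if all its elements have the same support, and a
\emph{positive} weight set if $K\subseteq\cS$. The \emph{weight-set pool} of $K$
holds only the tokens in the support and trades them according to $R_K$.
\end{definition}

\subsection{Assumptions}

Mechanisms are subject to a single assumption.

\begin{assumption}[Solvency without subsidy]\label{ass:subsidy}
For every history $\omega$ we have $V_\omega>0$. For every one-step extension
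$(\omega,q)$ we have $V_{(\omega,q)}\le q\cdot x_\omega$.
\end{assumption}

The inequality says that rebalancing creates no value at current market prices. A
real pool may earn more from uninformed traders. A promise that is to hold for all
order flow, however, must hold when no trader accepts a loss. Any solvent,
unsubsidized design, run against such traders, gives a mechanism that satisfies
Assumption~\ref{ass:subsidy}, whatever its internal state.

A function $\psi$ is \emph{feasible} if, for some $\delta\in(0,\infty]$, it is a
guarantee of a mechanism satisfying Assumption~\ref{ass:subsidy}. A feasible
$\psi$ is \emph{maximal} if the only feasible $\psi'\ge\psi$ is $\psi$ itself.

\begin{theorem}[Guarantee classification]\label{thm:guarantees}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Every feasible $\psi$ satisfies $\psi\le\psi_K$ for some weight set $K$.
\item For every weight set $K$, the function $\psi_K$ is the guarantee of the
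weight-set pool of $K$. It is feasible even with $\delta=\infty$, and
\begin{equation}\label{eq:formula}
\psi_K(z)=\min_{\pi\in K}\ \max_{w\in K}\ \Phi_w(z)\,e^{-\KL{w}{\pi}}.
\end{equation}
\item If $K$ and $K'$ are weight sets and $\psi_K\le\psi_{K'}$, then $K=K'$.
\end{enumerate}
Hence $K\mapsto\psi_K$ is a bijection from the weight sets onto the maximal
guarantees.
\end{theorem}
\SeeProof{app:thm1}

\medskip
To identify the AMMs that attain these guarantees, we place three assumptions on
$R$. Each is required at every $x\in\cS$.

\begin{assumption}[Validity]\label{ass:valid}
The set $R(x)$ is closed in $\RR^n$. In particular, limits of reachable states
have positive reserves.
\end{assumption}

\begin{assumption}[Convexity and overpayment]\label{ass:convex}
The set $R(x)$ is convex. If $y\in R(x)$ and $y'\ge y$, then $y'\in R(x)$.
\end{assumption}

\begin{assumption}[No free lunch]\label{ass:lunch}
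If $y\in R(x)$ and $y\le x$, then $y=x$.
\end{assumption}

The last assumption is the half of the Pareto axiom of~\cite{AD} that survives the
introduction of fees. Assumption~\ref{ass:valid} already makes $\psi_R$ feasible
(Lemma~\ref{lem:arbitrage}).

\begin{theorem}[AMM classification]\label{thm:amm}
For an AMM $R$ satisfying Assumptions~\ref{ass:valid}--\ref{ass:lunch}, the
following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item The guarantee $\psi_R$ is maximal.
\item $R=R_K$ for a positive weight set $K$.
\item $R$ has these three properties at every $x\in\cS$:
\begin{itemize}[nosep]
\item \emph{unit invariance:} $R(ax)=aR(x)$ for all $a\in\cS$;
\item \emph{divisibility:} if $y\in R(x)$, then $\sqrt{xy}\in R(x)$;
\item \emph{swappability:} for all $i\ne j$, some $y\in R(x)$ has $y_j<x_j$ and
$y_l=x_l$ for all $l\notin\{i,j\}$.
\end{itemize}
\end{enumerate}
In that case $N(x)=K$ for every $x$.
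\end{theorem}
\SeeProof{app:thm2}

\medskip
A single geometric mean appears when the spread vanishes.

\begin{corollary}[No spread forces one geometric mean]\label{cor:single}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Let $\psi$ be feasible and differentiable at $\one$, with $\psi(\one)=1$.
Then $w=\nabla\psi(\one)$ lies in $\Delta$ and $\psi\le\Phi_w$.
\item Let $R$ satisfy Assumptions~\ref{ass:valid}--\ref{ass:lunch} and have a
maximal guarantee. If $N(x_0)$ is a single point $w$ at some state $x_0$, then
$R(x)=\{y\in\cS:\Phi_w(y)\ge\Phi_w(x)\}$ at every state. If $R$ is also
unchanged by every relabeling of the tokens, then $w=\one/n$.
\end{enumerate}
\end{corollary}
\SeeProof{app:cor}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of Weight Sets}\label{sec:derivation}

This section is an informal guide to the appendix. Figure~\ref{fig:pool} shows the
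objects involved for two tokens.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\fill[blue!10] (0,0)--(2.4,-1.2)--(2.4,2.4)--(-1.2,2.4)--cycle;
\draw[->] (-2,0)--(2.7,0) node[right]{\small $h_1$};
\draw[->] (0,-1.6)--(0,2.7) node[above]{\small $h_2$};
\draw[dashed] (-1.9,1.9)--(1.6,-1.6);
\draw[blue,thick] (-1.2,2.4)--(0,0)--(2.4,-1.2);
\node[blue] at (1.3,1.2){$C_K$};
\node at (0.3,-2.2){\small (a) Accepted changes of log reserves.};
\begin{scope}[xshift=8cm]
\draw[->] (-3.2,0)--(3.3,0) node[right]{\small $\log z$};
\draw[->] (0,-1.6)--(0,2.7) node[above]{\small $\log\bigl(\psi_K(z,1)/\sqrt z\bigr)$};
\draw[blue,thick,domain=0:1.386,samples=30]
  plot ({\x},{8*(ln((2+exp(\x))/3)-\x/2)});
\draw[blue,thick,domain=0:1.386,samples=30]
  plot ({-\x},{8*(ln((2+exp(\x))/3)-\x/2)});
\draw[blue,thick] (1.386,0)--(3,2.152);
\draw[blue,thick] (-1.386,0)--(-3,2.152);
\node at (0,-2.2){\small (b) Guarantee relative to the constant product.};
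\end{scope}
\end{tikzpicture}
\caption{The pool whose first weight ranges over $[\frac13,\frac23]$. The orbit
line of the constant product (dashed) is replaced by a cone. The guarantee is
worse than $\sqrt z$ for small price moves and better for large ones.}
\label{fig:pool}
\end{figure}

\subsection{From a mechanism to a weight set}

\textbf{Step~(a): The value floor.}
Given a history $\omega$, let $f_\omega(q)$ be the infimum of the share value over
all continuations that end at price $q$. Any guarantee lies below this floor,
after normalizing by the price and value at entry.

\medskip\noindent
\textbf{Step~(b): Concavity.}
Whatever the mechanism holds at price $q$, it cannot gain on average from the two
small moves to $q+d$ and $q-d$. So the floor is concave. Its tangent plane at the
current price is the payoff of holding some portfolio $\pi_\omega$. Let $K$ be the
closed convex hull of all the $\pi_\omega$.

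\medskip\noindent
\textbf{Step~(c): All slopes lie in $K$.}
At any price $q$, some continuation nearly attains the floor. The floor of that
continuation lies above the old floor and nearly touches it at $q$. The old floor
therefore has a tangent portfolio in $K$ at every price. Integrating along a line
in log prices gives $f_\omega(q)\le f_\omega(qe^h)$ for $h\in C_K$.

\medskip\noindent
\textbf{Step~(d): Comparison.}
Steps (b) and (c) give $\psi(z)\le\pi\cdot(ze^h)$ for all $\pi\in K$ and
$h\in C_K$, which says $\psi\le\psi_K$. Passing to a face of $K$ makes the
supports equal.

\medskip
No $\psi_K$ lies below another, because $K$ enters in two opposing ways. For small
price moves the guarantee is set by the worst portfolio in $K$. For large moves
its growth is set by the best weight in $K$. Enlarging $K$ hurts in the first
regime and helps in the second.

\subsection{From the guarantee to the swap rule}

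Suppose $\psi_R=\psi_K$. Every no-arbitrage portfolio must then lie in $K$, and
Step~(c) shows that $R$ accepts every trade that $R_K$ accepts. The difficulty is
to exclude further trades. The guarantee is a worst case over entry states, so an
AMM might offer better terms at a few states without changing it.

Suppose a trade from some state lowers $\Phi_w$ for an exposed point $w\in K$.
That state can be reached, with $\Phi_w$ constant, from a ray of other states in
log space. Near this ray the AMM cannot let an LP enter with the portfolio of $K$
farthest from $w$, since the guarantee has no slack for that LP. To exclude this
portfolio, the AMM must offer an arbitrage against it. Such an arbitrage lowers
another geometric mean, and it is available along a whole ray. Repeating the
argument adds one dimension at a time. After $n$ rounds there are arbitrarily
large balls in which a fixed $\Phi_{w'}$ can be lowered by a fixed factor from
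every state. Traders can then drain the pool.

\subsection{Role of the Assumptions}

The requirement that every entry time be covered is what makes trading useful. If
only the first LP were protected, buying and holding would be optimal. But the
portfolio of a pool that holds all tokens and never trades can drift toward any
one token. Its guarantee to later LPs is only $\min_i z_i$, which lies below every
$\Phi_w(z)$.

Theorem~\ref{thm:amm} fails without Assumption~\ref{ass:lunch}. For a positive
$w$, the rule $R(x)=\{y:\Phi_w(y)\ge2^{\lfloor\log_2\Phi_w(x)\rfloor}\}$ satisfies
the other two assumptions and has the guarantee $\Phi_w$, but is not a weight-set
pool. We do not know whether convexity can be dropped from that theorem.
Theorem~\ref{thm:guarantees} imposes none of these three assumptions on
mechanisms.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
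\section{Consequences for Fees and Liquidity Operations}\label{sec:fees}

In this section there are two tokens $X$ and $Y$, and $\psi(z)$ abbreviates
$\psi(z,1)$. A positive weight set is an interval $[\alpha,\beta]\subset(0,1)$ of
weights for $X$. The logarithm of the ratio of its ask price to its bid price is
\[
\gamma=\log\frac{\beta(1-\alpha)}{\alpha(1-\beta)}.
\]
Identifying a weight $w$ with $(w,1-w)$, formula~\eqref{eq:formula} becomes
(Lemma~\ref{lem:two})
\begin{equation}\label{eq:two}
\psi_K(z)=
\begin{cases}
z^{\alpha}e^{-\KL{\alpha}{\beta}}, & z\le e^{-\gamma},\\
1-\beta+\beta z, & e^{-\gamma}\le z\le 1,\\
1-\alpha+\alpha z, & 1\le z\le e^{\gamma},\\
z^{\beta}e^{-\KL{\beta}{\alpha}}, & z\ge e^{\gamma}.
\end{cases}
\end{equation}

\medskip\noindent
\textbf{Fees.}\quad
Fix a fee rate $\phi\in(0,1)$. The market price lies between the marginal quotes
of Uniswap~v2 exactly when the portfolio lies in
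$K=[\frac{1-\phi}{2-\phi},\frac1{2-\phi}]$. From reserves $(x,y)$, an input $dx$
leaves the $Y$-reserve at
\[
\frac{y}{1+(1-\phi)\,dx/x}\quad\text{in Uniswap~v2},\qquad
\frac{y}{(1+dx/x)^{1-\phi}}\quad\text{in the pool }R_K,
\]
and symmetrically for inputs of $Y$. The two rules quote the same spread.

\begin{corollary}[The Uniswap~v2 fee rule is dominated]\label{cor:v2}
Let $\psi_{\mathrm{v2}}(z)$ be the infimum of the return, over all sequences of
Uniswap~v2 swaps and overpayments, of an LP who enters when the market price lies
between the quotes. Then $\psi_{\mathrm{v2}}\le\psi_K$. Moreover
$\psi_{\mathrm{v2}}(z)\le\sqrt{z/(1-\phi)}$ for $z\ge1$, whereas $\psi_K(z)$ is a
positive constant times $z^{1/(2-\phi)}$ for large $z$.
\end{corollary}
\SeeProof{app:cor}

\medskip\noindent
\textbf{Impermanent loss.}\quad
Compare an LP with an investor who buys a 50/50 basket at the same time and holds
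it. The worst logarithmic shortfall over price moves of size at most $L$ is
\[
\Lambda_L(\psi)=\sup_{|\log z|\le L}\ \log\frac{(1+z)/2}{\psi(z)}.
\]
For the constant product this is the impermanent loss $\log\cosh(L/2)$.

\begin{corollary}[Least possible shortfall]\label{cor:quarter}
For two tokens and every $L>0$,
\[
\min_{\psi\text{ feasible}}\Lambda_L(\psi)
=\log\cosh\frac L2-\frac12\max_{0\le\gamma\le L}(L-\gamma)\tanh\frac\gamma4 .
\]
The minimum is attained by the pool with $\alpha+\beta=1$ and a maximizing
$\gamma$. Its ratio to $\log\cosh(L/2)$ tends to $3/4$ as $L\to0$.
\end{corollary}
\SeeProof{app:cor}

\medskip
For example, when the price doubles or halves, the constant product falls about
$5.7\%$ short of the basket. The best bound that any mechanism can promise to all
its LPs is about $4.3\%$. It is attained with weights in roughly $[0.457,0.543]$,
a spread far wider than usual trading fees.

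\medskip\noindent
\textbf{Liquidity operations.}\quad
Proportional deposits and withdrawals leave the holdings of one share unchanged,
so they do not appear in Definition~\ref{def:mechanism}. A minimum holding period
gives no new guarantees. By Assumption~\ref{ass:subsidy} the share value cannot
rise while prices stand still, so a bound for long holding periods implies the
same bound for short ones. Guarantees also multiply over consecutive intervals,
and so they account for fee income from oscillating prices. By~\eqref{eq:two}, a
round trip of log size $L\ge\gamma$, with the pool free of arbitrage at the start
and at the turning point, multiplies the share value by at least
$e^{(\beta-\alpha)(L-\gamma)}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

If an unsubsidized pool must protect every LP on every price path, by a bound that
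depends only on price ratios, then it can do no better than to keep a convex set of
weighted geometric means from decreasing. Among memoryless AMMs satisfying
Assumptions~\ref{ass:valid}--\ref{ass:lunch}, this is also the only way to reach a
maximal guarantee. The unit invariance assumed in~\cite{AD} therefore follows from
worst-case optimality, and the choice of weights and fees reduces to the choice of
one convex set.

\clearpage
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Full Mathematical Proofs}\label{app:proofs}

Besides the separation theorems for convex sets, we use two standard facts. A
finite concave function on an open convex subset of $\RR^n$ has a supergradient at
every point and is differentiable on a dense set
\cite[Theorems~23.4 and~25.5]{Rockafellar}. A midpoint concave function on such a
set that is bounded below is concave~\cite{BD}.

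\subsection{Basic properties of weight sets}

\begin{lemma}[Duality]\label{lem:dual}
Let $K\subseteq\Delta$ be nonempty, compact and convex, and let $\pi\in\Delta$.
The following are equivalent: (1)~$\pi\in K$; (2)~$\pi\cdot e^h\ge1$ for all
$h\in C_K$; (3)~$\pi\cdot h\ge0$ for all $h\in C_K$.
\end{lemma}
\begin{proof}
Jensen's inequality $\pi\cdot e^h\ge e^{\pi\cdot h}$ shows that (1) implies (2).
Applying (2) to $th$ and differentiating at $t=0^+$ gives (3). If $\pi\notin K$,
there is $a\in\RR^n$ with $\pi\cdot a<m:=\min_{w\in K}w\cdot a$. Then $h=a-m\one$
lies in $C_K$ and violates (3).
\end{proof}

Let $K$ be a weight set with support $I$. For $w\in K$ put
\[
\kappa(w)=\max_{\pi\in K}\KL{w}{\pi},
\]
which is finite because $\KL{w}{\cdot}$ is continuous on $K$. For $\pi,w\in K$,
$z\in\cS$ and $h\in C_K$, the weighted AM--GM inequality gives
\begin{equation}\label{eq:amgm}
\pi\cdot(ze^h)=\sum_{i\in I}w_i\,\frac{\pi_iz_ie^{h_i}}{w_i}
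\ \ge\ \Phi_w(z)\,e^{w\cdot h-\KL{w}{\pi}}
\ \ge\ \Phi_w(z)\,e^{-\KL{w}{\pi}} .
\end{equation}

\begin{lemma}[The guarantee determines the weight set]\label{lem:determine}
Let $K$ and $K'$ be weight sets.
\begin{enumerate}[label=(\roman*),nosep]
\item $\psi_K(z)\ge\Phi_w(z)e^{-\kappa(w)}$ for all $w\in K$ and $z\in\cS$.
\item A point $\pi\in\Delta$ lies in $K$ if and only if $\psi_K(z)\le\pi\cdot z$
for all $z\in\cS$.
\item If $\psi_K\le\psi_{K'}$, then $K=K'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from~\eqref{eq:amgm}.

For (ii), if $\pi\in K$, take $h=0$ in the definition of $\psi_K$. Conversely,
$C_K$ is closed under addition, so Lemma~\ref{lem:dual} gives $\psi_K(e^h)\ge1$
for $h\in C_K$. The assumed bound then gives $\pi\cdot e^h\ge1$ for all
$h\in C_K$, and $\pi\in K$ by the same lemma.

For (iii), part (ii) gives $K'\subseteq K$. Now let $w\in K$, $h\in C_{K'}$ and
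$t>0$. By (i), and by using $th$ in the definition of $\psi_{K'}$,
\[
e^{-t\,w\cdot h-\kappa(w)}\le\psi_K(e^{-th})\le\psi_{K'}(e^{-th})\le1 .
\]
Letting $t\to\infty$ gives $w\cdot h\ge0$. So $w\in K'$ by Lemma~\ref{lem:dual}.
\end{proof}

\begin{lemma}[Integrating slopes]\label{lem:integrate}
Let $K\subseteq\Delta$ be nonempty, compact and convex, and let
$f:\cS\to(0,\infty)$. Suppose that for each $q\in\cS$ there is $\pi\in K$ with
$f(qz)\le f(q)\,\pi\cdot z$ for all $z\in\cS$. Then $f(q)\le f(qe^h)$ for all
$q\in\cS$ and $h\in C_K$.
\end{lemma}
\begin{proof}
Let $M>\|h\|$ be an integer. Since $e^t\le1+t+t^2$ for $|t|\le1$, every $\pi\in K$
satisfies $\pi\cdot e^{-h/M}\le1+\|h\|^2/M^2$. Apply the hypothesis $M$ times with
$z=e^{-h/M}$, starting at $qe^h$. This gives
$f(q)\le f(qe^h)(1+\|h\|^2/M^2)^M$. Let $M\to\infty$.
\end{proof}

\subsection{Guarantees of AMMs}

The lemmas of this subsection also hold for $n=1$.

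\begin{lemma}[Arbitrage]\label{lem:arbitrage}
Let $R$ be an AMM satisfying Assumption~\ref{ass:valid}. For all $x,q\in\cS$, the
function $y\mapsto q\cdot y$ attains its minimum on $R(x)$, and each minimizer $y$
satisfies $\pi(y,q)\in N(y)$. The function $\psi_R$ is feasible with
$\delta=\infty$.
\end{lemma}
\begin{proof}
The set $\{y\in R(x):q\cdot y\le q\cdot x\}$ is nonempty and compact, so a
minimizer $y$ exists. For $y'\in R(y)\subseteq R(x)$ we have
$\pi(y,q)\cdot(y'/y)=(q\cdot y')/(q\cdot y)\ge1$. Hence $\pi(y,q)\in N(y)$.

Define a mechanism as follows. Let $x_{(p_0)}$ minimize $p_0\cdot y$ on $R(\one)$,
and let $x_{(\omega,q)}$ minimize $q\cdot y$ on $R(x_\omega)$.
Assumption~\ref{ass:subsidy} holds because $x_\omega\in R(x_\omega)\subseteq\cS$.
If $\omega'\sqsupseteq\omega$ and $z=p_{\omega'}/p_\omega$, then
$x_{\omega'}\in R(x_\omega)$ and $\pi(x_\omega,p_\omega)\in N(x_\omega)$. Therefore
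\[
V_{\omega'}/V_\omega=\pi(x_\omega,p_\omega)\cdot(zx_{\omega'}/x_\omega)\ge\psi_R(z).
\qedhere
\]
\end{proof}

\begin{lemma}[Weight-set pools]\label{lem:pool}
Let $K$ be a positive weight set. Then $R_K$ is an AMM satisfying
Assumptions~\ref{ass:valid}--\ref{ass:lunch}, with $N(x)=K$ for all $x$. Its
guarantee is $\psi_K$, and~\eqref{eq:formula} holds.
\end{lemma}
\begin{proof}
The conditions of Definition~\ref{def:amm} are immediate. Each $\Phi_w$ with
$w\in K$ is continuous and concave on $[0,\infty)^n$, vanishes on the boundary, and
is strictly increasing in each coordinate on $\cS$. This gives the three
assumptions. Lemma~\ref{lem:dual} gives $N(x)=K$, so $\psi_{R_K}=\psi_K$.

Fix $\pi\in K$ and $z\in\cS$, and let $G(\pi,z)=\inf_{h\in C_K}\pi\cdot(ze^h)$. We
claim that
\begin{equation}\label{eq:G}
G(\pi,z)=\max_{w\in K}\Phi_w(z)\,e^{-\KL{w}{\pi}}.
\end{equation}
The inequality $\ge$ is~\eqref{eq:amgm}. By Lemma~\ref{lem:arbitrage}, applied to
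the reserves $\pi$ and the prices $z$, the infimum is attained at some $h$, and
$w=\pi ze^h/G(\pi,z)$ lies in $K$. The function $t\mapsto\pi\cdot(ze^{th})$ on
$(0,\infty)$ has a minimum at $t=1$, so $w\cdot h=0$. Hence
\[
\Phi_w(z)\,e^{-\KL{w}{\pi}}=\Phi_w(\pi z/w)=G(\pi,z)\,e^{-w\cdot h}=G(\pi,z).
\]
This proves~\eqref{eq:G}. Its right side is continuous in $\pi\in K$, and
minimizing over $\pi$ gives~\eqref{eq:formula}.
\end{proof}

\subsection{Proof of the guarantee classification}\label{app:thm1}

Fix a mechanism satisfying Assumption~\ref{ass:subsidy}, with a guarantee $\psi$
that is not identically zero. For a history $\omega$ and $q\in\cS$, define the
\emph{floor}
\[
f_\omega(q)=\inf\{V_{\omega'}:\ \omega'\sqsupseteq\omega,\ p_{\omega'}=q\}.
\]
Every price can be reached in finitely many steps, so $f_\omega$ is finite. The
definitions give
\begin{equation}\label{eq:floor}
f_\omega(p_\omega)\le V_\omega,\qquad
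V_\omega\psi(z)\le f_\omega(p_\omega z),\qquad
f_\omega\le f_{\omega'}\ \text{ if }\omega'\sqsupseteq\omega .
\end{equation}

\begin{lemma}[The floor is concave]\label{lem:concave}
Each $f_\omega$ is concave and positive, and $f_\omega(\lambda q)=\lambda
f_\omega(q)$ for all $\lambda>0$.
\end{lemma}
\begin{proof}
Write $f=f_\omega$. Let $\omega'\sqsupseteq\omega$ end at $q$. For large $M$ we
may extend it by the prices $\lambda^{1/M}q,\lambda^{2/M}q,\dots,\lambda q$. By
Assumption~\ref{ass:subsidy}, each step multiplies the share value by at most
$\lambda^{1/M}$. Taking the infimum over $\omega'$ gives
$f(\lambda q)\le\lambda f(q)$. The same inequality for $1/\lambda$ gives equality.

Next suppose that $q+d$ and $q-d$ are both admissible next prices after $q$. For
every $\omega'\sqsupseteq\omega$ ending at $q$,
\[
f(q+d)+f(q-d)\le(q+d)\cdot x_{\omega'}+(q-d)\cdot x_{\omega'}=2V_{\omega'} .
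\]
Hence $f(q+d)+f(q-d)\le2f(q)$. Given $q',q''\in\cS$, divide the segment between
them into $2M$ equal parts. For large $M$, neighboring division points are within
one step of each other, because $\log$ is uniformly continuous on the segment. The
values of $f$ at the division points then have nonpositive second differences, so
$f(\frac{q'+q''}2)\ge\frac12(f(q')+f(q''))$. Thus $f$ is midpoint concave and
nonnegative, and hence concave.

By~\eqref{eq:floor}, $f$ is positive at some point $q'$. Every other point of the
open set $\cS$ lies strictly between $q'$ and a point of $\cS$, so $f$ is positive
everywhere.
\end{proof}

For each $\omega$ choose a supergradient $\xi$ of $f_\omega$ at $p_\omega$.
Applying the supergradient inequality at the points $\lambda p_\omega$ shows that
$\xi\cdot p_\omega=f_\omega(p_\omega)$. Hence $0<f_\omega(q)\le\xi\cdot q$ on
$\cS$, and so $\xi\ge0$. The vector $\pi_\omega=\xi p_\omega/f_\omega(p_\omega)$
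therefore lies in $\Delta$, and by~\eqref{eq:floor}
\begin{equation}\label{eq:tangent}
f_\omega(p_\omega z)\le f_\omega(p_\omega)\,\pi_\omega\cdot z
\le V_\omega\,\pi_\omega\cdot z\qquad(z\in\cS).
\end{equation}
Let $K_0\subseteq\Delta$ be the closed convex hull of the $\pi_\omega$, over all
histories.

\begin{lemma}[Domination]\label{lem:dominate}
We have $\psi\le\psi_{K_0}$.
\end{lemma}
\begin{proof}
Fix $\omega$ and $q\in\cS$. Choose $\omega_j\sqsupseteq\omega$ ending at $q$ with
$V_{\omega_j}\to f_\omega(q)$. After passing to a subsequence,
$\pi_{\omega_j}\to\pi\in K_0$. By~\eqref{eq:floor} and~\eqref{eq:tangent}, for all
$z\in\cS$,
\[
f_\omega(qz)\le f_{\omega_j}(qz)\le V_{\omega_j}\,\pi_{\omega_j}\cdot z
\ \longrightarrow\ f_\omega(q)\,\pi\cdot z .
\]
So Lemma~\ref{lem:integrate} applies to $f_\omega$ and $K_0$. For $z\in\cS$ and
$h\in C_{K_0}$ we obtain
\[
V_\omega\psi(z)\le f_\omega(p_\omega z)\le f_\omega(p_\omega ze^h)
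\le V_\omega\,\pi_\omega\cdot(ze^h).
\]
Thus $\psi(z)\le\pi\cdot(ze^h)$ holds for every $\pi=\pi_\omega$. The inequality
is linear in $\pi$, so it holds on all of $K_0$.
\end{proof}

\begin{lemma}[Reduction to a common support]\label{lem:face}
There is a weight set $K\subseteq K_0$ with $\psi_{K_0}\le\psi_K$.
\end{lemma}
\begin{proof}
Let $I$ be minimal under inclusion among the supports of elements of $K_0$. Let
$c$ be the indicator vector of the complement of $I$, and let
$K=\{w\in K_0:w\cdot c=0\}$. This set is nonempty, compact and convex. By
minimality all its elements have support $I$.

Let $h\in C_K$ and $\varepsilon>0$. The compact set
$\{w\in K_0:w\cdot h+\varepsilon\le0\}$ is disjoint from $K$. So either it is
empty or $w\cdot c$ has a positive minimum on it. In both cases
$h'=h+\varepsilon\one+Mc$ lies in $C_{K_0}$ for large $M$. For $\pi\in K$ it
follows that
\[
\psi_{K_0}(z)\le\pi\cdot(ze^{h'})=e^{\varepsilon}\,\pi\cdot(ze^h).
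\]
Let $\varepsilon\to0$ and take the infimum over $\pi$ and $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guarantees}]
Part (i) is trivial for $\psi\equiv0$, and otherwise follows from
Lemmas~\ref{lem:dominate} and~\ref{lem:face}. For (ii), both $\psi_K$ and the
condition defining $C_K$ involve only the coordinates in the support of $K$. Apply
Lemmas~\ref{lem:arbitrage} and~\ref{lem:pool} to those tokens, and hold none of
the others. Part (iii) is Lemma~\ref{lem:determine}(iii).

By (i) and (ii), a maximal guarantee equals some $\psi_K$. Conversely, let
$\psi\ge\psi_K$ be feasible. Then $\psi_K\le\psi\le\psi_{K'}$ for some weight set
$K'$, and (iii) gives $K=K'$ and $\psi=\psi_K$. Injectivity also follows from
(iii).
\end{proof}

\subsection{Proof of the AMM classification}\label{app:thm2}

In Lemmas~\ref{lem:contains}--\ref{lem:noleak}, $R$ is an AMM satisfying
Assumptions~\ref{ass:valid}--\ref{ass:lunch}, and $\psi_R=\psi_K$ for a weight set
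$K$.

\begin{lemma}[$R$ accepts the trades of $R_K$]\label{lem:contains}
The weight set $K$ is positive. For all $x\in\cS$ we have $R_K(x)\subseteq R(x)$
and $\emptyset\ne N(x)\subseteq K$.
\end{lemma}
\begin{proof}
If $\pi\in N(x)$, taking $y=x$ in Definition~\ref{def:psiR} gives
$\psi_K(z)\le\pi\cdot z$ for all $z$. So $N(x)\subseteq K$ by
Lemma~\ref{lem:determine}(ii). Some $N(x)$ is nonempty by
Lemma~\ref{lem:arbitrage}. Thus $K$ contains a positive vector, and $K$ is
positive.

Fix $x$ and put $f(q)=\min_{y\in R(x)}q\cdot y>0$ for $q\in\cS$. If $y$ attains
this minimum, then
\[
f(qz)\le(qz)\cdot y=f(q)\,\pi(y,q)\cdot z,\qquad \pi(y,q)\in N(y)\subseteq K .
\]
Let $h\in C_K$. Lemma~\ref{lem:integrate} gives
\begin{equation}\label{eq:support}
f(q)\le f(qe^h)\le q\cdot(xe^h)\qquad\text{for all }q\in\cS .
\end{equation}
Suppose $xe^h\notin R(x)$. As $R(x)$ is closed and convex, there are $q\in\RR^n$
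and $\varepsilon>0$ with $q\cdot y\ge q\cdot(xe^h)+\varepsilon$ for all
$y\in R(x)$. As $R(x)$ is upward closed, $q\ge0$. For small $\eta>0$, the positive
vector $q+\eta\one$ then violates~\eqref{eq:support}. Hence
$R_K(x)\subseteq R(x)$.

By Assumption~\ref{ass:lunch}, $x$ is a boundary point of the convex set $R(x)$.
So there is $p\ne0$ with $p\cdot y\ge p\cdot x$ on $R(x)$, and again $p\ge0$. The
vector $\pi=px/(p\cdot x)\in\Delta$ satisfies $\pi\cdot(y/x)\ge1$ on $R(x)$, and
in particular on $R_K(x)$. By Lemma~\ref{lem:dual}, $\pi\in K$. So $\pi$ is
positive and lies in $N(x)$.
\end{proof}

We now pass to log reserves. Write $u\to v$ if $e^v\in R(e^u)$, and write $N_u$ for
$N(e^u)$. The relation $\to$ is transitive, and $u\to u+h$ for every $h\in C_K$.

\begin{lemma}[Entry bound]\label{lem:entry}
If $u\to v$, $\pi\in N_u$ and $w\in K$, then
\[
\KL{w}{\pi}\le\kappa(w)+w\cdot(v-u).
\]
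In particular, $w\cdot(v-u)\ge-\kappa(w)$ whenever $u\to v$ and $w\in K$.
\end{lemma}
\begin{proof}
Take $z=(w/\pi)e^{u-v}$, so that $\pi\cdot(ze^{v-u})=1$. By
Definition~\ref{def:psiR} and Lemma~\ref{lem:determine}(i),
\[
1\ge\psi_R(z)\ge\Phi_w(z)e^{-\kappa(w)}
=\exp\bigl(\KL{w}{\pi}-w\cdot(v-u)-\kappa(w)\bigr).
\]
The last claim follows because $N_u\ne\emptyset$ and $D\ge0$.
\end{proof}

We say that a set $A\subseteq\RR^n$ \emph{leaks at} $w\in K$ if there are
$\varepsilon,r>0$ such that every $u\in A$ has a vector $k$ with
\[
u\to u+k,\qquad \|k\|\le r,\qquad w\cdot k\le-\varepsilon .
\]
We say that $h\in\RR^n$ \emph{exposes} $w\in K$ if $w\cdot h=0$ and $w'\cdot h>0$
for every other $w'\in K$. Such an $h$ lies in $C_K$.

Let $m(a)=\min_{w\in K}w\cdot a$. This function is concave and $1$-Lipschitz on
$\RR^n$, and each minimizer is a supergradient of $m$ at $a$. So the set $E$ of
those $a$ with a unique minimizer $w(a)$ is dense in $\RR^n$. For $a\in E$, the
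vector $a-m(a)\one$ exposes $w(a)$.

\begin{lemma}[Excluded portfolios cause leaks]\label{lem:exclude}
Let $A\subseteq\RR^n$, let $b>0$, and let $U$ be relatively open in $\Delta$.
Suppose that $N_{u'}\cap U=\emptyset$ whenever $\|u'-u\|\le b$ for some $u\in A$.
Then $A$ leaks at every $w\in U\cap K$.
\end{lemma}
\begin{proof}
Fix $w\in U\cap K$. Choose $r\in(0,b]$ so that $we^k/(w\cdot e^k)\in U$ whenever
$\|k\|\le r$. Let $u\in A$, put $q=we^{-u}$, and let $e^{u+k'}$ minimize
$q\cdot y$ on $R(e^u)$. Then $w\cdot e^{k'}\le1$. By Lemma~\ref{lem:arbitrage},
$we^{k'}/(w\cdot e^{k'})\in N_{u+k'}$. The hypothesis and the choice of $r$
therefore force $\|k'\|>r$.

The segment from $e^u$ to $e^{u+k'}$ lies in $R(e^u)$, and $q\cdot y\le1$ on it.
By continuity it contains a point $e^{u+k}$ with $\|k\|=r$. For this point
$w\cdot e^k\le1$, so
\[
w\cdot k\le-\sum_iw_i\,(e^{k_i}-1-k_i)\le-(\min_iw_i)\,(e^{-r}-1+r).
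\]
Here we used that $e^t-1-t$ is nonnegative, and is at least $e^{-r}-1+r$ when
$|t|=r$. The last bound is negative and does not depend on $u$.
\end{proof}

\begin{lemma}[Leaks spread backward]\label{lem:spread}
Suppose that $K$ has more than one point, that $A$ leaks at $w$, and that $h$
exposes $w$. Then there are $b>0$ and a relatively open set $U\subseteq\Delta$
such that $w\notin U$, $U$ contains $w(a_0)$ for some $a_0\in E$, and the set
\[
A'=\{u-b\one-th:\ u\in A,\ t\ge0\}
\]
leaks at every point of $U\cap K$.
\end{lemma}
\begin{proof}
Let $\varepsilon$ be the constant in the leak of $A$. Put $b=\varepsilon/4$ and
\[
U=\bigl\{\pi\in\Delta\cap\cS:\ \KL{w}{\pi}>\max\{\kappa(w)-\varepsilon/2,\,0\}\bigr\}.
\]
This set is relatively open and does not contain $w$. Let $\pi^*$ maximize
$\KL{w}{\cdot}$ on $K$. Since $K\ne\{w\}$, we have $\kappa(w)>0$, so $\pi^*\in U$.
The function $\KL{w}{\cdot}$ is strictly convex, with gradient $-a_0$ at $\pi^*$,
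where $a_0=w/\pi^*$. For every other $\pi\in K$ this gives
\[
0\ge\KL{w}{\pi}-\KL{w}{\pi^*}>-a_0\cdot(\pi-\pi^*).
\]
Hence $a_0\in E$ and $w(a_0)=\pi^*$.

Now let $u'=u-b\one-th+d$, with $u\in A$, $t\ge0$ and $\|d\|\le b$. Since
$0\le b\one-d\le2b\one$, the vector $u-u'=(b\one-d)+th$ lies in $C_K$ and
satisfies $w\cdot(u-u')\le\varepsilon/2$. Let $k$ be given by the leak at $u$.
Then $u'\to u\to u+k$ and $w\cdot(u+k-u')\le-\varepsilon/2$. By
Lemma~\ref{lem:entry}, every $\pi\in N_{u'}$ has
$\KL{w}{\pi}\le\kappa(w)-\varepsilon/2$. So $N_{u'}\cap U=\emptyset$, and
Lemma~\ref{lem:exclude} applies to $A'$.
\end{proof}

\begin{lemma}[A new direction]\label{lem:direction}
Let $w,h,U,a_0$ be as in Lemma~\ref{lem:spread}, and let $W\ne\RR^n$ be a linear
subspace containing $h$. Then some point of $U\cap K$ is exposed by a vector
outside $W$.
\end{lemma}
\begin{proof}
There is an open ball $B$ around $a_0$ such that $w(a)\in U$ for all
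$a\in B\cap E$. Otherwise a limit of minimizers in the compact set $K\setminus U$
would be a second minimizer for $a_0$.

Suppose that $a-m(a)\one\in W$ for all $a\in B\cap E$. Choose $\ell\ne0$
orthogonal to $W$. By density and continuity, $\ell\cdot a=m(a)\,\ell\cdot\one$ on
all of $B$. A nonzero linear function cannot vanish on $B$, so
$\ell\cdot\one\ne0$, and we may assume $\ell\cdot\one=1$. Then $m(a)=\ell\cdot a$
on $B$. The supergradient $w(a_0)$ must therefore equal $\ell$. Hence
$w(a_0)\cdot h=0$. Since $h$ exposes $w$, this gives $w(a_0)=w$, contrary to
$w(a_0)\in U$ and $w\notin U$.

So $a-m(a)\one\notin W$ for some $a\in B\cap E$. This vector exposes
$w(a)\in U\cap K$.
\end{proof}

\begin{lemma}[$R$ accepts no other trades]\label{lem:noleak}
If $u\to u+k$, then $k\in C_K$.
\end{lemma}
\begin{proof}
If $K=\{w\}$, then $\kappa(w)=0$ and the claim follows from
Lemma~\ref{lem:entry}. So let $K$ have more than one point, and suppose that
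$u_0\to u_0+k$ with $m(k)<0$.

We construct points $u_0,\dots,u_n$, weights $w^{(0)},\dots,w^{(n)}\in K$ and
linearly independent vectors $h^{(1)},\dots,h^{(n)}$ with two properties. First,
the set
\[
A_j=\{u_j-t_1h^{(1)}-\dots-t_jh^{(j)}:\ t_1,\dots,t_j\ge0\}
\]
leaks at $w^{(j)}$. Second, $h^{(j+1)}$ exposes $w^{(j)}$ for $j<n$.

To start, choose $a\in E$ with $2\|a-k\|<-m(k)$. Then
$w(a)\cdot k\le m(a)+\|a-k\|\le m(k)+2\|a-k\|<0$. So $A_0=\{u_0\}$ leaks at
$w^{(0)}=w(a)$. This point is exposed by $h^{(1)}=a-m(a)\one$, which is nonzero
because $K$ has more than one point.

Given $A_j$, $w^{(j)}$ and $h^{(j+1)}$ with $j<n$, apply Lemma~\ref{lem:spread}
and put $u_{j+1}=u_j-b\one$. The set $A'$ of that lemma is $A_{j+1}$, and it leaks
at every point of the nonempty set $U\cap K$. If $j+1<n$, apply
Lemma~\ref{lem:direction} to the span of $h^{(1)},\dots,h^{(j+1)}$ to obtain
$w^{(j+1)}$ and $h^{(j+2)}$. If $j+1=n$, let $w^{(n)}$ be any point of $U\cap K$.

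Let $\varepsilon,r$ be the constants in the leak of $A_n$. This set is a translate
of a cone with nonempty interior. So for every positive integer $M$ it contains a
closed ball of radius $Mr$. Starting from the center $u$ of that ball, we can use
the leak $M$ times in succession. This gives $u\to v$ with
$w^{(n)}\cdot(v-u)\le-M\varepsilon$. For $M>\kappa(w^{(n)})/\varepsilon$, this
contradicts Lemma~\ref{lem:entry}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amm}]
\emph{(a) implies (b).} By Theorem~\ref{thm:guarantees}, $\psi_R=\psi_K$ for a
weight set $K$. Lemmas~\ref{lem:contains} and~\ref{lem:noleak} show that $K$ is
positive and $R=R_K$.

\emph{(b) implies (a).} Lemma~\ref{lem:pool} gives $\psi_R=\psi_K$ and $N(x)=K$.
This guarantee is maximal by Theorem~\ref{thm:guarantees}.

\emph{(b) implies (c).} Unit invariance is immediate, and divisibility holds
because $C_K$ is a cone. Since $K$ is compact and positive, the vector with
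$h_j=-1$, $h_i=M$ and all other entries zero lies in $C_K$ for large $M$. This
gives swappability.

\emph{(c) implies (b).} Let $H=\{h:e^h\in R(\one)\}$. Unit invariance gives
$R(x)=xe^H$. The set $H$ is closed and contains $[0,\infty)^n$. It is closed under
addition by Definition~\ref{def:amm} and under halving by divisibility. It thus
contains the positive dyadic multiples of its elements, and so it is a closed
convex cone. By Assumption~\ref{ass:lunch}, $-\one\notin H$.

By separation, $H$ is the intersection of the half-spaces $\{h:w\cdot h\ge0\}$,
$w\ne0$, that contain it, and there is at least one such half-space. Each such $w$
is nonnegative, since $H\supseteq[0,\infty)^n$. Hence $H=C_K$ for the nonempty
compact convex set $K=\{w\in\Delta:w\cdot h\ge0\text{ for all }h\in H\}$.

Finally let $w\in K$, and choose $j$ with $w_j>0$. For $i\ne j$, swappability
gives $h\in H$ supported on $\{i,j\}$ with $h_j<0$. Then $w_ih_i\ge-w_jh_j>0$, so
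$w_i>0$. Thus $K$ is positive.
\end{proof}

\subsection{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
For (i), choose a weight set $K$ with $\psi\le\psi_K$. For $\pi\in K$, the
function $\pi\cdot z-\psi(z)$ is nonnegative and vanishes at $z=\one$. So
$\pi=\nabla\psi(\one)$. Thus $K=\{w\}$, and $\psi_K=\Phi_w$
by~\eqref{eq:formula}.

For (ii), Theorem~\ref{thm:amm} gives $R=R_K$ with $K=N(x_0)=\{w\}$. If $R$ is
unchanged by relabeling, then so is $N(\one)=\{w\}$, and hence $w=\one/n$.
\end{proof}

\begin{lemma}[Two tokens]\label{lem:two}
Formula~\eqref{eq:two} holds for $K=[\alpha,\beta]\subset(0,1)$. For $L\ge\gamma$,
\begin{equation}\label{eq:round}
\psi_K(e^L)\,\psi_K(e^{-L})=e^{(\beta-\alpha)(L-\gamma)} .
\end{equation}
\end{lemma}
\begin{proof}
Put $\pi'=\pi z/(1-\pi+\pi z)$. Then
$z^we^{-\KL{w}{\pi}}=(1-\pi+\pi z)\,e^{-\KL{w}{\pi'}}$. So the maximum
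in~\eqref{eq:G} is attained at the point of $[\alpha,\beta]$ nearest to $\pi'$.
As an infimum of affine functions, $G(\cdot,z)$ is concave. Its minimum over $K$
is therefore attained at $\alpha$ or at $\beta$.

For $z\ge1$ we have $G(\beta,z)=z^\beta\ge G(\alpha,z)$, so
$\psi_K(z)=G(\alpha,z)$. With $\pi=\alpha$, the point $\pi'$ lies in
$[\alpha,\beta]$ exactly when $z\le e^\gamma$. This gives the last two cases
of~\eqref{eq:two}. For $z\le1$, the same argument with $\alpha$ and $\beta$
exchanged gives the first two. Equation~\eqref{eq:round} follows from
$\KL{\alpha}{\beta}+\KL{\beta}{\alpha}=(\beta-\alpha)\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:v2}]
Bernoulli's inequality gives $(1+d)^{1-\phi}\le1+(1-\phi)d$ for $d\ge0$. So a
Uniswap~v2 swap pays out at least as much as the swap of $R_K$ with the same
input. Every state in $R_K(x)$ can thus be reached by at most one v2 swap and an
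overpayment. The entry portfolios form the set $K$ in both cases, so
$\psi_{\mathrm{v2}}\le\psi_K$.

Now let the LP enter at reserves $(1,1)$ and price $1$. An input of $d$ units of
$Y$ leads to $x'=1/(1+(1-\phi)d)$ and $y'=1+d$, so $x'y'\le1/(1-\phi)$. Given
$z\ge1$, choose $d\ge0$ with $y'/x'=z$. The return is then
$(zx'+y')/2=\sqrt{zx'y'}\le\sqrt{z/(1-\phi)}$. The statement about $\psi_K$
is~\eqref{eq:two} with $\beta=1/(2-\phi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quarter}]
Let $g=\max_{0\le\gamma\le L}(L-\gamma)\tanh(\gamma/4)\ge0$. By
Theorem~\ref{thm:guarantees}, it suffices to prove the lower bound for
$\psi=\psi_K$. Averaging the shortfalls at $z=e^L$ and $z=e^{-L}$ gives
\begin{equation}\label{eq:avg}
\Lambda_L(\psi_K)\ge\log\cosh(L/2)-\tfrac12\log P,
\qquad P=\psi_K(e^L)\,\psi_K(e^{-L}).
\end{equation}
We show that $\log P\le g$. If $K$ is supported on one token, then $P=1$.
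Otherwise $K=[\alpha,\beta]\subset(0,1)$. If $\gamma\ge L$, then~\eqref{eq:two}
gives
\[
P-1=(e^L-1)\bigl(\alpha(1-\beta)-\beta(1-\alpha)e^{-L}\bigr)\le0 .
\]
If $\gamma\le L$, write $\beta/(1-\beta)=e^{c+\gamma/2}$ and
$\alpha/(1-\alpha)=e^{c-\gamma/2}$. Then
\[
\beta-\alpha=\frac{\sinh(\gamma/2)}{\cosh c+\cosh(\gamma/2)}\le\tanh(\gamma/4),
\]
with equality when $c=0$. So~\eqref{eq:round} gives $\log P\le g$.

For attainment, take $c=0$, that is $\alpha+\beta=1$, and a maximizing $\gamma$.
Then $\log P=g$. By~\eqref{eq:two}, $\psi_K(1/z)=\psi_K(z)/z$, so the shortfall is
an even function of $\log z$. For $z>1$, its derivative with respect to $\log z$
is
\[
\frac z{1+z}-\min\Bigl\{\frac{\alpha z}{1-\alpha+\alpha z},\ \beta\Bigr\},
\]
which is nonnegative because $\alpha\le\frac12$. The supremum defining
$\Lambda_L$ is therefore attained at both endpoints, and~\eqref{eq:avg} is an
equality.

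Finally, $\frac L2\tanh\frac L8\le g\le\frac{L^2}{16}$, by taking $\gamma=L/2$ and
by using $\tanh t\le t$. So $g=L^2/16+O(L^4)$. Since
$\log\cosh(L/2)=L^2/8+O(L^4)$, the minimum is $3L^2/32+O(L^4)$, and the ratio
tends to $3/4$.
\end{proof}

\end{document}
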